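# Optimal Norm Growth of Nonparametric Control Koopman Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** With universal kernels, a control Koopman operator can be approximated to any accuracy $\varepsilon$ by finite-rank operators between reproducing kernel Hilbert spaces (RKHSs). This paper determines how large these approximations must be when the state kernel is chosen freely. We consider smooth, locally invertible systems on compact convex sets, with linearizations controllable in $m$ steps and maximal Lyapunov exponent $\chi>0$. For every continuous point-separating state kernel, the $C^\alpha$ norm of the model as a function of the input is at least $\exp\sqrt{(2\alpha\chi/m-o(1))\log(1/\varepsilon)}$. Along a sequence of accuracies, the constant $2$ improves to $8$. Both constants are optimal for every analytic system with $m=1$, and for an example with each $m$. In particular, no such kernel gives an exact model with a continuous control kernel. For analytic systems, one explicit state kernel, paired with a Matérn control kernel, attains the optimal order $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$ in Hilbert–Schmidt norm. Sobolev state kernels require a power of $1/\varepsilon$.

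**Index Terms.** Koopman operators, nonlinear control systems, kernel methods, lower bounds, Lyapunov exponents.

## I. Introduction

Koopman models trade nonlinear state dynamics for linear dynamics of observables, and kernel methods make such models learnable from data [2]. Two numbers govern their standard error analysis: the one-step error and the norm of the model. Regularization penalizes the norm, and multi-step bounds multiply the error by its powers. It therefore matters whether an accurate model can also be small.

*Tensor-product models for control.* Bevanda et al. [1] introduced control Koopman operator regression (cKOR), which learns an operator from a state RKHS into its tensor product with a control RKHS. For universal kernels, [1, Thm. 2] gives finite-rank models of arbitrary accuracy, with no bound on their norm. Bounded exact models exist on Sobolev spaces for autonomous systems [3] and for finitely many input values [4]. Lazar [5] obtains an exact tensor-product model on $L^2$ spaces, where point evaluation is unbounded. Morris, Ye and Tang [6] state an exact RKHS model under mild smoothness and nondegeneracy conditions. We return to their statement in Remark 1.

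*Known obstructions.* The Gaussian RKHS admits bounded Koopman operators only for affine maps [7]. Ishikawa [8] shows that bounded composition on sufficiently rich spaces of smooth functions excludes unstable periodic points. General invariance criteria are collected in [9], and [10], [11] give conditions for exact finite-dimensional lifts of control systems. These results concern exact invariance. The trade-off between norm and error is classical for a given kernel [12], but we know of no earlier bound on it for Koopman models that holds over all state kernels.

**Table I.** Least norm of an $\varepsilon$-accurate model. The last three rows use Assumption 1 and a Matérn control kernel.

| Result | Setting | State kernel | Norm |
|---|---|---|---|
| [3], [4] | finitely many inputs | Sobolev | bounded operator norm |
| [1, Thm. 2] | continuum of inputs | universal | finite, no rate |
| Proposition 1 | $D_uf\not\equiv0$ | Sobolev | $\ge c\varepsilon^{-c}$ |
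| Theorem 1 | controllable, $\chi>0$ | any admissible | $\ge e^{c\sqrt{\log(1/\varepsilon)}}$ |
| Theorem 3 | analytic | explicit | $\le e^{C\sqrt{\log(1/\varepsilon)}}$ |

*Our approach.* Near an unstable trajectory, an input perturbation of size $e^{-\chi j}$ applied $j$ steps before the end has a visible effect. We take a difference in many such inputs at once. For the system, the result is at worst exponentially small in the horizon $n$. For a lifted model, each difference contributes its own small factor, and these multiply to $e^{-cn^2}$. Only a large norm can reconcile the two.

*Contribution.* We prove a lower bound for all admissible state kernels (Theorem 1) and deduce that exact models do not exist (Corollary 1). For analytic systems, we construct kernels that match its constants when $m=1$ (Theorem 2), and we show that the dependence on $m$ is optimal (Proposition 2). Finally, a system-independent kernel attains the optimal order for cKOR itself (Theorem 3, Corollary 2).

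*Notation.* The constants $C,c>0$ may depend on the system, the kernels and fixed parameters. They never depend on the accuracy, horizon, model or data. The feature map of a kernel $k_X$ is $\phi_X$. For $\alpha>0$, $C^\alpha$ denotes the maps whose derivatives of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$, so that $\alpha=1$ means Lipschitz. The corresponding norm is $\|\cdot\|_\alpha$. For functions of the state and integer $\kappa$, $\|\cdot\|_{C^\kappa}$ has its usual meaning.

*Organization.* Section II states the problem. Sections III and IV prove the lower and upper bounds. Section V treats regression, Section VI gives examples, and Section VII concludes.

## II. Preliminaries and Problem Statement

### A. Systems

Consider $x_+=f(x,u)$, where $\mathbb X\subset\mathbb R^d$ and $\mathbb U\subset\mathbb R^p$ are compact and convex with nonempty interior. The control Koopman operator is $\mathcal Gg=g\circ f$, and we write $\mathcal G_ug=g(f(\cdot,u))$.

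**Assumption 1.** The map $f$ is $C^\infty$ near $\mathbb X\times\mathbb U$, maps this set into $\mathbb X$, and has $\det D_xf\ne0$ on it. The data distribution $\nu$ on $\mathbb X\times\mathbb U$ has a density bounded away from zero.

By compactness, finitely many balls cover $\mathbb X$ on each of which every $f(\cdot,u)$ is injective. A change of variables then shows that the $\mathcal G_u$ are uniformly bounded on $L^2(\mathbb X)$.

Let $f_{\mathbf u}(x)$ be the state reached from $x$ under the input sequence $\mathbf u$. The *maximal Lyapunov exponent* is
$$\chi=\lim_{n\to\infty}\frac1n\log\max_{x\in\mathbb X,\ \mathbf u\in\mathbb U^n}\|D_xf_{\mathbf u}(x)\|.$$
By submultiplicativity, the limit exists and equals the infimum over $n$. A single linearly unstable equilibrium makes $\chi$ positive.

**Assumption 2.** For some $m\ge1$, the map $F(x,w)=f_w(x)$ satisfies $\operatorname{rank}D_wF=d$ on $\mathbb X\times\mathbb W$, where $\mathbb W=\mathbb U^m$.

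### B. Models

A state kernel $k_X$ is *admissible* if it is continuous and its RKHS $\mathcal H_X$ separates points. Separation is necessary for recovering the state from its lift. Every universal kernel is admissible.

**Definition 1.** A *model* is a $C^\alpha$ map $G:\mathbb U\to\mathcal L(\mathcal H_X)$, $u\mapsto G_u$. With $(Gg)(x,u)=(G_ug)(x)$, its error is
$$\mathsf E(G)=\sup_{\|g\|_{\mathcal H_X}\le1}\|\mathcal Gg-Gg\|_{L^2_\nu}.$$
The uniform error $\mathsf E_\infty(G)\ge\mathsf E(G)$ is defined with the supremum norm.

These are linear parameter-varying models of arbitrary rank, and they include the cKOR models. Indeed, let $\mathcal H_Z$ be the RKHS of $k_X(x,x')(1+k_U(u,u'))$ and let $G:\mathcal H_X\to\mathcal H_Z$ be bounded. Then $G_u$ depends linearly on $(1,\phi_U(u))$, with norm at most $\|G\|_{\rm op}$. Hence
$$\|G\|_\alpha\le C\|G\|_{\rm op}\le C\|G\|_{\rm HS}\qquad\text{if }\phi_U\in C^\alpha.\tag{1}$$
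Linear and Gaussian control kernels allow every $\alpha$. A Matérn control kernel with RKHS $H^s(\mathbb U)$ allows every $\alpha<s-p/2$.

### C. Problem Statement

The least norm needed for accuracy $\varepsilon$ is
$$N_\alpha(\varepsilon)=\inf\{\max(1,\|G\|_\alpha):\mathsf E(G)\le\varepsilon\}.$$
Define $N_{\rm HS}(\varepsilon)$ in the same way for cKOR models and the Hilbert–Schmidt norm. We ask how slowly these quantities can grow for the best state kernel. The answer is expressed through
$$\overline c_\alpha(k_X)=\limsup_{\varepsilon\to0}\frac{\log N_\alpha(\varepsilon)}{\sqrt{\log(1/\varepsilon)}},\qquad \underline c_\alpha(k_X)=\liminf_{\varepsilon\to0}\frac{\log N_\alpha(\varepsilon)}{\sqrt{\log(1/\varepsilon)}}.$$

## III. A Lower Bound for All State Kernels

Throughout this section, Assumptions 1 and 2 hold, $\chi>0$, and $k_X$ is admissible. We work with the $m$-step system $F$, whose exponent is $\Lambda=m\chi$. Put $K_wg=g(F(\cdot,w))$, and $K_\tau=\int K_w\,\tau(w)\,dw$ for $\tau\in L^1(\mathbb W)$.

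### A. Test Signals

We first find two trajectories that separate at almost the maximal rate. The choice of time in the proof is Pliss's device [13].

**Lemma 1.** For $0<\sigma<\Lambda$, there are $w_j\in\mathbb W$ and $x_j,x_j'\in\mathbb X$ with $x_0\ne x_0'$ such that, for all $j\ge1$,
$$x_{j-1}=F(x_j,w_j),\qquad x'_{j-1}=F(x'_j,w_j),\qquad |x_j-x_j'|\le e^{-\sigma j}.$$

*Proof.* We may assume $\sigma>\Lambda/2$. Fix $\sigma_+\in(\Lambda,2\sigma)$, so that all $i$-step Jacobians have norm at most $Ce^{\sigma_+i}$.

For each $l$, some trajectory $z_0,\dots,z_l$ has an $l$-step Jacobian of norm at least $e^{\Lambda l}$. Since $\mathbb X$ contains a ball, there is $z\in\mathbb X$ such that the solution $\zeta_i$ of the variational equation with $\zeta_0=z-z_0$ has $|\zeta_l|\ge ce^{\Lambda l}$. Let $n\le l$ maximize $e^{-\sigma i}|\zeta_i|$. Then $n\to\infty$ and $|\zeta_n|\to\infty$ as $l\to\infty$, and
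$$|\zeta_i|\le e^{-\sigma(n-i)}|\zeta_n|\qquad(i\le n).$$

Fix a small $t\le1/2$. For large $l$, the point $z_0'=z_0+t\zeta_0/|\zeta_n|$ lies in $\mathbb X$ by convexity. Drive it with the same inputs and put $e_i=z_i'-z_i-t\zeta_i/|\zeta_n|$. Suppose that $|z_a'-z_a|\le2te^{-\sigma(n-a)}$ for all $a<i$. Taylor's formula and variation of constants give
$$|e_i|\le C\sum_{a<i}e^{\sigma_+(i-a)}t^2e^{-2\sigma(n-a)}\le C't^2e^{-2\sigma(n-i)}.$$
If $C't\le1/2$, the assumed bound follows for all $i\le n$ by induction, and $|z_n'-z_n|\ge t/2$. Index both trajectories backwards from $n$, and pass to a diagonal subsequence as $l\to\infty$. ∎

Next, we smooth observables by averaging over inputs. Fix a smooth probability density $\rho$ with compact support in the interior of $\mathbb W$. Let $(p_i)$ be an $L^2(\rho)$-orthonormal basis of the polynomials of degree less than $\alpha$, and put
$$\rho_w(v)=\rho(v)\sum_ip_i(w)p_i(v).$$
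For $w\in\mathbb W$ and $0<\delta\le1$, let $\rho_{w,\delta}$ be the image of this signed density under $v\mapsto w+\delta(v-w)$. It is supported in the interior of $\mathbb W$, within $C\delta$ of $w$. It integrates each polynomial of degree less than $\alpha$ to its value at $w$. Its derivatives of order $i$ have $L^1$ norm at most $C_i\delta^{-i}$.

**Lemma 2.** For $\sigma>\Lambda$ and $\kappa\in\mathbb N$, uniformly in the inputs, $l$ and $\delta$,
$$\|K_{w_l}\cdots K_{w_1}g\|_{C^\kappa}\le Ce^{\kappa\sigma l}\|g\|_{C^\kappa},\qquad \|K_{\rho_{w,\delta}}g\|_{C^\kappa}\le C\delta^{-\kappa}\|g\|_\infty .$$
The second bound holds for all continuous $g$.

*Proof.* Choose $M$ such that all $M$-step Jacobians have norm at most $e^{\sigma M}$. By the chain rule, an $M$-step composition bounds the vector $(\|D^ig\|_\infty)_{i\le\kappa}$ through a fixed nonnegative triangular matrix. Its diagonal entries $1,e^{\sigma M},\dots,e^{\kappa\sigma M}$ are distinct, so taking powers gives the first bound.

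For the second, let $g$ be a polynomial. By Assumption 2, the field $b_i=(D_vF)^\dagger\partial_{x_i}F$ is smooth, and $\partial_{x_i}(g\circ F)=b_i\cdot\nabla_v(g\circ F)$. For a smooth weight $a(x,v)$ supported in the interior of $\mathbb W$ with respect to $v$, integration by parts gives
$$\partial_{x_i}\int g(F(x,v))\,a\,dv=\int g(F(x,v))\,\big(\partial_{x_i}a-\operatorname{div}_v(ab_i)\big)\,dv .$$
Apply this up to $\kappa$ times, starting from $a=\rho_{w,\delta}$. Uniform approximation extends the bound to continuous $g$. ∎

We also use the Landau–Kolmogorov inequality on a convex body [14],
$$\|\psi\|_{C^1}\le C\|\psi\|_\infty^{1-1/\kappa}\|\psi\|_{C^\kappa}^{1/\kappa}.\tag{2}$$
The next lemma shows that the system responds to many simultaneous small differences.

**Lemma 3 (Test signals).** Fix $\theta\in(0,1)$. There are $y\in\mathcal H_X$ and $C$ with the following property. For all large $n$, with $n_0=\lceil\theta n\rceil$ and $\delta_j=e^{-\Lambda(j-n_0)_+}$, there are functions $\tau_1,\dots,\tau_n$ on $\mathbb W$ such that:

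- (a) $\|\tau_j\|_{L^1}\le C$ and $\|\tau_j\|_{L^2}\le C^n$;
- (b) for $j>n_0$, $\tau_j$ annihilates polynomials of degree less than $\alpha$, and its support has diameter at most $C\delta_j$;
- (c) $\|K_{\tau_n}\cdots K_{\tau_1}y\|_{L^2(\mathbb X)}\ge C^{-n}$.

*Proof.* Let $C_0=1+\max_w\|\rho_w\|_{L^1}$. Choose $\sigma_-<\Lambda<\sigma_+$ and $\kappa\ge2$ with
$$(1-\theta)\sigma_++\kappa^{-1}\log C_0<\sigma_- .\tag{3}$$
Apply Lemma 1 with $\sigma_-$, and pick $y\in\mathcal H_X$ with $\Delta=|y(x_0)-y(x_0')|>0$.

Let $\varrho=e^{-bn}$. Here $b>\Lambda$ is so large that changing the initial state and all $n$ inputs by at most $\varrho$ moves the final state by $o(1)$. Let $\pi_j$ be the uniform probability density on $\mathbb W\cap B(w_j,\varrho)$. Define
$$\tau_j=\pi_j\quad(j\le n_0),\qquad \tau_j=\pi_j-\int\rho_{w,\delta_j}\,\pi_j(w)\,dw\quad(j>n_0).$$
A small ball centered in a convex body has a fixed fraction of its volume in the body. Since also $\varrho\le\delta_j$, properties (a) and (b) hold, with $\|\tau_j\|_{L^1}\le C_0$.

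Put $g=K_{\pi_n}\cdots K_{\pi_1}y$ and $h=K_{\tau_n}\cdots K_{\tau_1}y$. Telescoping gives
$$\psi:=g-h=\sum_{j>n_0}K_{\tau_n}\cdots K_{\tau_{j+1}}\,K_{\pi_j-\tau_j}\,K_{\pi_{j-1}}\cdots K_{\pi_1}y .$$
Each $K_{\pi_j}$ is a contraction in the supremum norm. Lemma 2 and (3) therefore give
$$\|\psi\|_{C^\kappa}\le C\sum_{j>n_0}C_0^{\,n}e^{\kappa\sigma_+(n-j)}\delta_j^{-\kappa}\le CnC_0^{\,n}e^{\kappa\sigma_+(1-\theta)n}=o(e^{\kappa\sigma_-n}).\tag{4}$$

Suppose first that $\|\psi\|_\infty\ge\|y\|_\infty+2$. By (4) and $\|g\|_\infty\le\|y\|_\infty$, we have $|h|\ge1$ on the part of $\mathbb X$ within $e^{-\kappa\sigma_-n}$ of a maximizer of $|\psi|$. This gives (c).

Otherwise, (2) and (4) give $\|\psi\|_{C^1}=o(e^{\sigma_-n})$. Let $B=\mathbb X\cap B(x_n,\varrho)$ and $B'=\mathbb X\cap B(x_n',\varrho)$. Their union has diameter at most $3e^{-\sigma_-n}$, so $\psi$ varies by $o(1)$ on it. By continuity of $y$, we have $g=y(x_0)+o(1)$ on $B$ and $g=y(x_0')+o(1)$ on $B'$. Thus $|h|\ge\Delta/3$ on all of $B$ or on all of $B'$, which again gives (c). ∎

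### B. From Test Signals to Model Norms

A *block model* is a model of $F$, with error measured in $L^2(\mathbb X\times\mathbb W)$. The following lemma allows a different block model at each step. This freedom is what raises the constant from $2$ to $8$.

**Lemma 4.** Let $\beta=\alpha\Lambda$ and $\eta>0$, and let $n$ be large. Suppose that block models $G^{(1)},\dots,G^{(n)}$ have norms at most $e^{r_j}$ and errors at most $e^{-a_j}$. Then, with $S_j=\sum_{i\le j}r_i-\beta j^2/2$,
$$\max\Big\{S_n,\ \max_{1\le j\le n}(S_{j-1}-a_j)\Big\}\ge-\eta n^2 .$$

*Proof.* Apply Lemma 3 with $\theta<\eta/(2\beta)$, and put $A_j=\int G^{(j)}_w\tau_j(w)\,dw$. For $j>n_0$, property (b) lets us subtract a Taylor polynomial of $G^{(j)}$ under the integral. Together with (a) and the Cauchy–Schwarz inequality, this gives, for all $j$,
$$\|A_j\|_{\mathcal L(\mathcal H_X)}\le Ce^{r_j}\delta_j^\alpha,\qquad\|K_{\tau_j}-A_j\|_{\mathcal H_X\to L^2(\mathbb X)}\le C^ne^{-a_j}.$$
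Since $\sum_{i\le j}(i-n_0)_+\ge j^2/2-n_0n$, we obtain $\|A_j\cdots A_1\|\le C^ne^{S_j+\beta n_0n}$. Now expand
$$K_{\tau_n}\cdots K_{\tau_1}y=A_n\cdots A_1y+\sum_{j=1}^nK_{\tau_n}\cdots K_{\tau_{j+1}}(K_{\tau_j}-A_j)A_{j-1}\cdots A_1y .$$
The $K_{\tau_j}$ are uniformly bounded on $L^2(\mathbb X)$. By (c),
$$C^{-n}\le e^{\beta n_0n}\Big(e^{S_n}+\sum_{j=1}^ne^{S_{j-1}-a_j}\Big).$$
Taking logarithms proves the claim. ∎

**Theorem 1 (Lower bound).** Let Assumptions 1 and 2 hold with $\chi>0$. For every admissible $k_X$ and every $\alpha>0$,
$$\overline c_\alpha(k_X)\ge\sqrt{8\alpha\chi/m},\qquad \underline c_\alpha(k_X)\ge\sqrt{2\alpha\chi/m}.$$
If $\phi_U\in C^\alpha$, the same bounds hold with $N_{\rm HS}$ in place of $N_\alpha$.

*Proof.* Let $G$ have error at most $\varepsilon$ and norm at most $R$, where $R\ge1$. The block model $G_{u_1}\cdots G_{u_m}$ has norm at most $CR^m$. By telescoping and Assumption 1, its error is at most $C\varepsilon R^{m-1}$.

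Consequently, if $m\overline c_\alpha<c_0$, then for all large $a$ there is a block model with
$$\text{error}\le e^{-a},\qquad\text{norm}\le e^{c_0\sqrt a}.\tag{5}$$
To see this, take $\varepsilon=e^{-(1+\eta)a}$ with small $\eta>0$. If only $m\underline c_\alpha<c_0$, then (5) holds for an unbounded set of $a$. Since $\beta=\alpha m\chi$, it suffices to exclude the following two cases.

*Case 1: $c_0^2<2\beta$, and (5) holds for unboundedly many $a$.* Use the same model at every step, with $r=c_0\sqrt a$ and $n=\lceil4r/\beta\rceil$. Then
$$S_n\le-\frac{\beta n^2}{4},\qquad S_{j-1}-a\le\frac{r^2}{2\beta}-a=-\Big(1-\frac{c_0^2}{2\beta}\Big)a .$$
Since $a\asymp n^2$, this contradicts Lemma 4.

*Case 2: $c_0^2<8\beta$, and (5) holds for all large $a$.* Let $q$ solve
$$2qq'=c_0q-\beta t,\qquad q(0)=1 .$$
The solution continues as long as $q\ge1/2$, because $q'\le c_0/2$ there. Suppose that it never reaches $1/2$. Then $z=q/t$ stays positive and satisfies
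$$tz'=\frac{c_0}2-z-\frac{\beta}{2z}\le\frac{c_0}2-\sqrt{2\beta}<0 .$$
This forces $z\to-\infty$, which is impossible. So $q$ first reaches $1/2$ at a finite time $t_*$.

Put $\ell=n/t_*$, $a_j=\ell^2q(j/\ell)^2$ and $r_j=c_0\sqrt{a_j}$. Since $a_j\ge\ell^2/4$, (5) supplies the corresponding models for large $n$. The differential equation gives $q(t)^2-1=c_0\int_0^tq-\beta t^2/2$. Comparing sums with integrals yields $S_j=a_j-\ell^2+O(n)$. Also $|a_j-a_{j-1}|=O(n)$. Hence
$$S_n=-\tfrac34\ell^2+O(n),\qquad S_{j-1}-a_j=-\ell^2+O(n),$$
which contradicts Lemma 4.

The assertion about $N_{\rm HS}$ follows from (1). ∎

Exact models are excluded without any Hölder condition.

**Corollary 1 (No exact model).** Let Assumptions 1 and 2 hold with $\chi>0$. Then $\mathcal G\mathcal H_X\not\subseteq\mathcal H_Z$ for every admissible $k_X$ and every continuous $k_U$.

*Proof.* Otherwise $\mathcal G:\mathcal H_X\to\mathcal H_Z$ is bounded by the closed graph theorem. Then $w\mapsto K_w$ is continuous in the norm of $\mathcal L(\mathcal H_X)$, with some modulus $\omega$. Lemma 3 with $\alpha=1$ and $\theta=1/2$ gives
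$$C^{-n}\le\prod_{i=1}^{n-n_0}\omega(Ce^{-\Lambda i}).$$
The factors tend to zero, so the product decays faster than any exponential. This is a contradiction. ∎

**Remark 1.** The system $x_+=\tanh(2x+u)$ on $\mathbb X=\mathbb U=[-1,1]$ has $m=1$ and $\chi=\log2$. It is smooth, fixes the origin, and has both partial derivatives bounded away from zero. It therefore meets the hypotheses of [6, Thm. 1]. After constants are adjoined to the state RKHS, the conclusion of that theorem is the inclusion excluded by Corollary 1. So the theorem cannot hold as stated. The gap appears to lie in [6, Lem. 5], where a tensor-product Sobolev norm is bounded by an isotropic one of the same order.

## IV. Kernels That Attain the Bound

The matching kernels are weighted sums over a sequence of spaces, each of which the dynamics map into the next.

**Lemma 5.** Let $V_j$, $j\ge0$, be separable Hilbert spaces with linear maps $\iota_j:V_j\to C^1(\mathbb X)$ of norm at most $C^{j+1}$. Suppose that $L_j:\mathbb U\to\mathcal L(V_j,V_{j+1})$ satisfy
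$$\iota_{j+1}L_j(u)=\mathcal G_u\iota_j,\qquad\|L_j\|_\alpha\le Ce^{b_j},\qquad\sum_{i<j}b_i=\frac{\beta j^2}2+O(j),$$
where $\beta>0$. Then some continuous kernel whose RKHS contains every $\iota_jV_j$ has $\overline c_\alpha\le\sqrt{8\beta}$. The infimum of $\underline c_\alpha$ over such kernels is at most $\sqrt{2\beta}$. Both bounds are achieved with finite-rank models and uniform error.

*Proof.* For a nondecreasing sequence $r_j\ge0$, define weights by $\log\omega_j=\sum_{i<j}(r_i-b_i)$. Both choices below give $\log\omega_j\ge cj^2-O(j)$.

Let $V=\bigoplus_jV_j$ with squared norm $\sum_j\omega_j^2\|g_j\|^2$. The map $\iota:(g_j)\mapsto\sum_j\iota_jg_j$ is bounded into $C^1(\mathbb X)$. Its range, with the quotient norm, is an RKHS $\mathcal H_X$ with a continuous kernel. The adjoint $\iota^*:\mathcal H_X\to V$ is an isometric right inverse of $\iota$. For $\iota^*g=(g_j)$, define
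$$G_ug=\sum_{j\le n}\iota_{j+1}L_j(u)g_j .$$
On $V$, this is a shift with orthogonal blocks of weights $\omega_{j+1}/\omega_j=e^{r_j-b_j}$. Hence
$$\|G\|_\alpha\le Ce^{r_n},\qquad\mathsf E_\infty(G)\le\sum_{j>n}C^{j+1}/\omega_j .$$

First take $r_j=2\beta j$. The error is at most $e^{-\beta n^2/2+O(n)}$ and the norm is at most $Ce^{2\beta n}$. This gives $\overline c_\alpha\le\sqrt{8\beta}$.

Next take $r_j=\beta j^\sharp+\eta j$, where $j^\sharp$ is the least factorial that is at least $j$, and $\eta>0$. Then
$$\log\omega_j=\beta\sum_{i<j}(i^\sharp-i)+\eta j^2/2+O(j).$$
When $n$ is a factorial, the first term is at least $(\beta/2-o(1))n^2$ for all $j>n$. The error is then at most $e^{-(\beta/2-o(1))n^2}$, and the norm is at most $Ce^{(\beta+\eta)n}$. So $\underline c_\alpha\le(\beta+\eta)\sqrt{2/\beta}$, and we let $\eta\to0$.

Finally, $\mathcal H_X$ embeds compactly in $C(\mathbb X)$. Replacing $G_u$ by $G_u\Pi$, for a suitable finite-rank orthogonal projection $\Pi$, thus adds arbitrarily little error and does not increase the norm. ∎

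**Theorem 2 (Optimal constants).** Let Assumption 1 hold with $f$ real analytic and $\chi>0$. For every $\alpha>0$, with infima over universal kernels,
$$\inf_{k_X}\overline c_\alpha(k_X)\le\sqrt{8\alpha\chi},\qquad\inf_{k_X}\underline c_\alpha(k_X)\le\sqrt{2\alpha\chi}.$$
Finite-rank models and uniform error suffice. If Assumption 2 holds with $m=1$, both inequalities are equalities.

*Proof.* Extend $f$ holomorphically and fix $\chi<\sigma'<\sigma$. Choose $M$ such that $\|D_xf_{\mathbf u}\|<e^{\sigma'M}$ on $\mathbb X$ for all $\mathbf u\in\mathbb U^M$. This persists on a convex complex neighborhood of $\mathbb X$. As in the Rota–Strang construction of adapted norms [15], put
$$D(z)=\max_{0\le l<M}\ \max_{\mathbf u\in\mathbb U^l}e^{-\sigma'l}\operatorname{dist}(f_{\mathbf u}(z),\mathbb X).$$
Near $\mathbb X$, this function is Lipschitz and comparable to $\operatorname{dist}(z,\mathbb X)$. By the choice of $M$, it satisfies $D(f(z,u))\le e^{\sigma'}D(z)$ for $u\in\mathbb U$.

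Let $\Omega_j=\{D<\varrho e^{-\sigma j}\}$ for a small fixed $\varrho$. Since $\sigma'<\sigma$, the map $f(\cdot,u)$ sends $\Omega_{j+1}$ into $\Omega_j$ for all complex $u$ within $ce^{-\sigma j}$ of $\mathbb U$.

Consider the Bergman spaces of square-integrable holomorphic functions on $\Omega_j$, and let $L_j(u)g=g(f(\cdot,u))$. The covering argument after Assumption 1 applies on a complex neighborhood. It gives $\|L_j(u)\|\le C$, uniformly in $j$ and in these complex $u$. The bounded family $L_j$ is holomorphic under point evaluations, and hence holomorphic in norm. Cauchy's estimates give $\|D_u^iL_j\|\le C_ie^{i\sigma j}$ on $\mathbb U$. Therefore $\|L_j\|_\alpha\le Ce^{\alpha\sigma j}$.

Let $V_j$ be the real subspace defined by $g(\bar z)=\overline{g(z)}$, and let $\iota_j$ be restriction to $\mathbb X$. Interior estimates give $\|\iota_j\|\le Ce^{(d+1)\sigma j}$. Lemma 5 applies with $\beta=\alpha\sigma$. Its kernels are universal because $V_0$ contains the real polynomials. Let $\sigma\downarrow\chi$. The equalities for $m=1$ follow from Theorem 1. ∎

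## V. Regression With an Explicit Kernel

The kernels of Theorem 2 depend on the dynamics. Before giving one that does not, we show that Sobolev kernels, such as the Matérn family, are far from optimal. The cause is the loss of derivatives familiar from the perturbation theory of transfer operators [16].

**Proposition 1.** Let Assumption 1 hold with $D_uf\not\equiv0$ on $\mathbb X\times\mathbb U$. If $\mathcal H_X=H^s(\mathbb X)$ with $s>d/2$, then $N_\alpha(\varepsilon)\ge c\,\varepsilon^{-\alpha/(s+p/2)}$ for small $\varepsilon$.

*Proof.* Choose an interior point $(x_*,u_*)$ where $B=D_uf\ne0$, and let $A=D_xf$ there. Obtain $\varphi$ on $\mathbb R^d$ and $\tau$ on $\mathbb R^p$ by applying the $l$-th power of the Laplacian to bump functions of integral one, where $2l\ge\max(s,\alpha)$. Since $\hat\varphi(A^\top\xi)\hat\tau(B^\top\xi)\not\equiv0$, some $\psi\in C_c^\infty$ has
$$I=\iint\psi(Ax+Bu)\varphi(x)\tau(u)\,dx\,du\ne0 .$$
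Put $g_t=\psi(t(\cdot-f(x_*,u_*)))$, $\varphi_t=t^d\varphi(t(\cdot-x_*))$ and $\tau_t=t^p\tau(t(\cdot-u_*))$. As $t\to\infty$, the integral $\iint(\mathcal Gg_t)\varphi_t\tau_t$ tends to $I$. Scaling and Taylor's formula give
$$\|g_t\|_{H^s}\le Ct^{s-d/2},\quad\|\varphi_t\|_{H^{-s}}\le Ct^{d/2-s},\quad\Big\|\int G_u\tau_t(u)\,du\Big\|\le Ct^{-\alpha}\|G\|_\alpha .$$
Also $\|\varphi_t\tau_t\|_{L^2}=Ct^{(d+p)/2}$. If $\mathsf E(G)\le\varepsilon$, then for large $t$,
$$|I|/2\le Ct^{-\alpha}\|G\|_\alpha+C\varepsilon t^{s+p/2}.$$
Choose $t$ so that the last term equals $|I|/4$. ∎

The alternative is a mixture of Gaussians with log-normally weighted bandwidths:
$$k_\star(x,x')=\sum_{j\ge0}e^{-j^2}\exp\!\big(-e^{2j}|x-x'|^2\big).\tag{6}$$
It is universal, since its RKHS contains a Gaussian RKHS. Related ultradifferentiable spaces were used by Jézéquel [17] to study transfer operators of autonomous maps.

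**Theorem 3 (Optimal order for cKOR).** Let Assumption 1 hold with $f$ real analytic. Take $k_X=k_\star$ and any Matérn control kernel. For small $\varepsilon$, there is a finite-rank $G:\mathcal H_X\to\mathcal H_Z$ with
$$\mathsf E_\infty(G)\le\varepsilon,\qquad\|G\|_{\rm HS}\le e^{C\sqrt{\log(1/\varepsilon)}}.$$
If also Assumption 2 holds and $\chi>0$, then $\log N_{\rm HS}(\varepsilon)\asymp\sqrt{\log(1/\varepsilon)}$, and no admissible state kernel gives a smaller order.

*Proof.* The spectral density of (6) is $\widehat k(|\xi|)$, where
$$\widehat k(t)=c_d\sum_{j\ge0}e^{-j^2-dj}\exp(-t^2e^{-2j}/4)$$
is positive and decreasing. For $t\ge1$,
$$\widehat k(t)\le Ce^{-c\log^2t},\qquad\widehat k(t)\le Ct^2\,\widehat k(et).\tag{7}$$
For the first bound, split the sum at $j=\frac12\log t$. For the second, note that the terms with $j\le\lceil\log t\rceil$ carry a fixed fraction of the sum. Moreover, term $j$ at $t$ equals $e^{2j+1+d}$ times term $j+1$ at $et$. Iterating the second bound also gives $1/\widehat k(t)\le Ce^{C\log^2t}$.

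We next estimate $e_\xi=e^{i\xi\cdot f}$ in the complexification of $\mathcal H_Z$. Let $\vartheta$ be a Gevrey cutoff that equals one on $\mathbb X\times\mathbb U$ and is supported where $f$ is analytic. We choose it with $|\partial^l\vartheta|\le(Cl^2)^l$ in each coordinate. On complex discs of radius $cl/(l+|\xi|)$ about points of its support, $|e_\xi|\le e^{Cl}$. Cauchy's estimate gives $|\partial^le_\xi|\le(C(l+|\xi|))^l$. The product rule and integration by parts then yield
$$|\widehat{\vartheta e_\xi}(\zeta)|\le C\Big(\frac{C_1(l^2+|\xi|)}{|\zeta|}\Big)^l\qquad(l\ge0).$$
For $|\zeta|\ge2eC_1(1+|\xi|)$, the choice $l=\lfloor\sqrt{|\zeta|/(2eC_1)}\rfloor$ bounds this by $Ce^{-c\sqrt{|\zeta|}}$. For the remaining $\zeta$, take $l=0$. With $s$ the Sobolev order of $k_U$, monotonicity of $\widehat k$ and (7) give
$$\|e_\xi\|^2_{\mathcal H_Z}\le C\int\frac{|\widehat{\vartheta e_\xi}(\zeta)|^2(1+|\zeta|)^{2s}}{\widehat k(|\zeta|)}\,d\zeta\le\frac{C(1+|\xi|)^C}{\widehat k(|\xi|)}.\tag{8}$$

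Every $g\in\mathcal H_X$ can be written as $g(x)=\int e^{i\xi\cdot x}a_g(\xi)\,\widehat k(|\xi|)^{1/2}d\xi$. Here $g\mapsto a_g\in L^2$ is a linear isometry and $a_g(-\xi)=\overline{a_g(\xi)}$. For $t\ge2$, define
$$Gg=\int_{|\xi|\le t}e_\xi\,a_g(\xi)\,\widehat k(|\xi|)^{1/2}\,d\xi .$$
By (8) and (7),
$$\|G\|_{\rm HS}^2\le\int_{|\xi|\le t}\widehat k(|\xi|)\|e_\xi\|_{\mathcal H_Z}^2\,d\xi\le Ct^C,\qquad\mathsf E_\infty(G)^2\le\int_{|\xi|>t}\widehat k(|\xi|)\,d\xi\le Ce^{-c\log^2t}.$$
Take $\log t=C\sqrt{\log(1/\varepsilon)}$ and approximate $G$ by finite-rank operators in Hilbert–Schmidt norm. The last assertion follows from Theorem 1. ∎

The risk of [1] is $\mathsf R(G)=\mathbb E_\nu\|\phi_X(f(z))-G^*\phi_Z(z)\|^2$, where $z=(x,u)$. The supremum over $z$ of this residual norm is $\mathsf E_\infty(G)$, and $\mathsf E^2\le\mathsf R\le\mathsf E_\infty^2$. The cKOR estimator $\widehat G$ minimizes the empirical risk plus $\gamma\|G\|_{\rm HS}^2$.

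**Corollary 2.** Let Assumption 1 hold with $f$ analytic, use the kernels of Theorem 3, and let $\gamma$ be small.

1. If Assumption 2 holds and $\chi>0$, then
$$\min_G\{\mathsf R(G)+\gamma\|G\|^2_{\rm HS}\}=\gamma\,e^{\Theta(\sqrt{\log(1/\gamma)})}.$$
The lower bound holds for every admissible state kernel.
2. Let $\phi_U\in C^\alpha$ with $\alpha\le1$. For any $n$ noise-free samples with fill distance $h$ in $\mathbb X\times\mathbb U$, any $\mathbf u\in\mathbb U^H$, and $\|y\|_{\mathcal H_X}\le1$,
$$\|y\circ f_{\mathbf u}-\widehat G_{u_1}\cdots\widehat G_{u_H}y\|_\infty\le(h^\alpha+\sqrt{n\gamma})\,e^{CH\sqrt{\log(1/\gamma)}}.$$

*Proof.* Put $R=e^{C\sqrt{\log(1/\gamma)}}$. Theorem 3 with $\varepsilon=\sqrt\gamma$ bounds both the population and the empirical minimum by $\gamma R^2$. Conversely, every $G$ has either $\mathsf R(G)\ge\sqrt\gamma$ or $\mathsf E(G)\le\gamma^{1/4}$. In the latter case, Theorem 1 bounds its norm from below. This proves the first claim.

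The empirical bound gives $\|\widehat G\|_{\rm HS}\le R$, and residuals of at most $\sqrt{n\gamma}\,R$ at the samples. The residual is $\alpha$-Hölder in $z$ with constant $CR$. Hence $\mathsf E_\infty(\widehat G)\le CR(h^\alpha+\sqrt{n\gamma})$. Telescoping bounds the $H$-step error by $\mathsf E_\infty(\widehat G)\sum_{j<H}(CR)^j$. ∎

For quasi-uniform samples and $\gamma=h^{2\alpha}/n$, the error is thus at most $h^{\alpha-o(1)}$, uniformly over input sequences of length $o(\sqrt{\log n})$.

## VI. Examples

### A. Delay Systems

**Proposition 2.** For each $m\ge1$, the system
$$f(x,u)=\big(x_2,\dots,x_m,\tanh(2x_1+u)\big),\qquad\mathbb X=[-1,1]^m,\quad\mathbb U=[-1,1],$$
with uniform $\nu$, satisfies Assumptions 1 and 2 with $\chi=(\log2)/m$. The infima of $\overline c_\alpha$ and $\underline c_\alpha$ over admissible kernels equal the bounds of Theorem 1.

*Proof.* The $m$-step map is $(\tanh(2x_i+u_i))_{i\le m}$, which gives the assumptions and the value of $\chi$. Take the spaces $V_l$ and maps $L_l$ from the proof of Theorem 2 for the scalar system, with $\sigma>\log2$. At index $j=lm+i-1$, where $1\le i\le m$, place $V_l$, regarded as functions of $x_i$.

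For $i<m$, the dynamics act from index $j$ to $j+1$ as the identity, so $b_j=0$. For $i=m$, they act as $L_l(u)$, so $b_j=\alpha\sigma l$. Lemma 5 applies with $\beta=\alpha\sigma/m^2$, and the resulting spaces contain all coordinates. As $\sigma\downarrow\log2$, we have $\beta\to\alpha\chi/m$. ∎

### B. The Duffing Oscillator

The first benchmark in [1] is
$$\dot x_1=x_2,\qquad\dot x_2=x_1-x_1^3-\tfrac12x_2+(2+\sin x_1)u,\qquad|u|\le2 .$$
We take its exact zero-order-hold discretization with $T_s=0.01$, which is analytic and locally invertible.

Let $z=x_2+x_1/4$ and $V=z^2/2+x_1^4/4$. Then
$$\dot V\le|z|\big(\tfrac{17}{16}|x_1|+6\big)-\tfrac14z^2-\tfrac14x_1^4<-\tfrac14V+175 .$$
So the convex set $\mathbb X=\{V\le700\}$ is forward invariant, and $|x_1|<8$ on it.

Suppose that Assumption 2 failed for $m=2$. The adjoint variational equation would then give a nonzero solution of
$$\ddot\psi-\tfrac12\dot\psi+(3x_1^2-1-u\cos x_1)\psi=0$$
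with $\int(2+\sin x_1)\psi\,dt=0$ over each of two consecutive sampling intervals. Thus $\psi$ would have two zeros within $0.02$ of each other. The coefficient of $\psi$ is below $200$, so Sturm comparison keeps zeros at least $\pi/\sqrt{200}>0.2$ apart. Hence Assumption 2 holds with $m=2$.

The saddle at the origin gives $\chi\ge T_s(\sqrt{17}-1)/4>0$. Therefore no admissible state kernel and continuous control kernel represent this system exactly on $\mathbb X$. For $\nu$ as in Assumption 1, the kernel (6) with a Matérn control kernel attains the optimal order.

## VII. Conclusion

For the controllable systems with positive Lyapunov exponent considered here, the arbitrary accuracy established in [1] cannot be reached with bounded norm by any admissible state kernel. For analytic systems, the least possible growth is $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$, and an explicit kernel attains it. In the $C^\alpha$ norm, we determined the optimal constants for all such systems with $m=1$. For $m>1$, they are determined within a factor $\sqrt m$, and the lower values are attained by delay systems. The exact constant for a given underactuated system, and the constant in Hilbert–Schmidt norm, remain open.

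## References

[1] P. Bevanda, B. Driessen, L. C. Iacob, S. Sosnowski, R. Tóth, and S. Hirche, "Nonparametric control Koopman operators," *IEEE Trans. Autom. Control*, 2026. arXiv:2405.07312.

[2] V. Kostic, P. Novelli, A. Maurer, C. Ciliberto, L. Rosasco, and M. Pontil, "Learning dynamical systems via Koopman operator regression in reproducing kernel Hilbert spaces," *NeurIPS*, 2022.

[3] F. Köhne, F. M. Philipp, M. Schaller, A. Schiela, and K. Worthmann, "$L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition," *SIAM J. Appl. Dyn. Syst.*, 2025.

[4] E. Caldarelli, O. Kachaiev, C. Molinari, and L. Rosasco, "Learning to control switching nonlinear systems with Koopman operator regression," arXiv:2607.11344.

[5] M. Lazar, "From product Hilbert spaces to the generalized Koopman operator and the nonlinear fundamental lemma," arXiv:2508.07494.

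[6] J. Morris, X. Ye, and W. Tang, "Koopman modeling and stabilization of discrete-time nonlinear control systems: Bilinearity on a reproducing kernel Hilbert space," arXiv:2606.10344.

[7] E. Gonzalez, M. Abudia, M. Jury, R. Kamalapurkar, and J. A. Rosenfeld, "The kernel perspective on dynamic mode decomposition," arXiv:2106.00106.

[8] I. Ishikawa, "Bounded composition operators on functional quasi-Banach spaces and stability of dynamical systems," arXiv:2105.04280.

[9] M. Colbrook, R. Moldenhauer, F. M. Philipp, M. Schaller, and K. Worthmann, "Koopman operators on function spaces: Invariance, compactness, and self-adjointness," arXiv:2611.38208.

[10] X. Shang, M. Haseli, J. Cortés, and Y. Zheng, "On the existence of Koopman linear embeddings for controlled nonlinear systems," arXiv:2602.14537.

[11] N. Katayama and Y. Susuki, "On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems," arXiv:2611.20438.

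[12] S. Smale and D.-X. Zhou, "Estimating the approximation error in learning theory," *Anal. Appl.*, 2003.

[13] V. A. Pliss, "On a conjecture of Smale," *Differ. Uravn.*, 1972.

[14] L. Nirenberg, "On elliptic partial differential equations," *Ann. Scuola Norm. Sup. Pisa*, 1959.

[15] G.-C. Rota and G. Strang, "A note on the joint spectral radius," *Indag. Math.*, 1960.

[16] S. Gouëzel and C. Liverani, "Banach spaces adapted to Anosov systems," *Ergodic Theory Dynam. Systems*, 2006.

[17] M. Jézéquel, "Transfer operators for ultradifferentiable expanding maps of the circle," *Ergodic Theory Dynam. Systems*, 2021.
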